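# The Computational Price of Safe Constraint Transfer in Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety constraints are inferred from demonstrations so that they can be reused where no expert is available. Inverse Constrained Reinforcement Learning (ICRL) models them explicitly. Inverse Reward Correction (IRC) absorbs them into the reward, which is cheaper but transfers poorly. This leaves a basic question: *can any solver transfer safely while remaining as efficient as reward inference?* We determine the cost of safe transfer in tabular environments with $d$ state–action pairs, at accuracy $\varepsilon$. A higher-order form of reward correction handles $m$ constraints in time $d^{O(\log(m/\varepsilon)/\sqrt\varepsilon)}$, along any sequence of rewards and dynamics. The exponent $1/\sqrt\varepsilon$ is necessary even for one constraint and fixed, known dynamics. This holds unconditionally for statistical query solvers, and for all solvers under a conjecture on local pseudorandom generators. The Learning With Errors assumption already excludes polynomial time. We also locate a boundary of tractability: when optimal policies are unique, one constraint can be transferred in polynomial time, whereas under either cryptographic assumption two cannot.

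## 1 Introduction

An agent that learns a constraint from an expert should keep respecting it when its goal or environment changes. ICRL (Scobee & Sastry, 2020; Malik et al., 2021) pursues this by optimizing jointly over costs, multipliers and policies. Hugessen et al. (2024) merged the first two into a reward correction, which turns constraint inference into ordinary reward inference.

Anonymous (2025) compared these two solvers. Their sample bound for ICRL exceeds their bound for IRC by a polynomial factor in the horizon. They showed that inferred corrections can become unsafe in a new environment, and that inferred costs can too when the constraint is soft. They left transfer under arbitrary rewards and dynamics open. Since their results concern two particular solvers, a better reduction to reward inference might still be both efficient and safe. We examine this possibility from two sides.

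**Cross-environment Safety.** We require safety in each individual task, except for a small fraction of tasks. Caution in one task cannot pay for a violation in another. We show that reward correction meets this requirement once the correction is a polynomial in the agent's own occupancy measure.

**Computational Efficiency.** This polynomial has degree about $1/\sqrt\varepsilon$, so the solver is expensive. We show that the expense belongs to the problem, however a solver represents what it has learned.

**Contributions.**

- We give a solver that transfers any $m$ constraints in time $d^{O(\log(m/\varepsilon)/\sqrt\varepsilon)}$. It needs no identifiability, coverage, Slater or similarity condition (Theorem 4.4).
- We prove lower bounds of $d^{\Omega(1/\sqrt\varepsilon)}$, already for a single constraint (Theorems 5.2 and 5.4). Embedding constraints into linear rewards also takes $d^{\Omega(1/\sqrt\varepsilon)}$ features (Proposition 5.5).
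- For tasks with unique optimal policies, we give a polynomial-time solver for one constraint (Theorem 6.1) and prove hardness for two (Theorem 5.4).

| Expert | Time for transfer |
|---|---|
| Optimal for a fixed corrected reward | polynomial (known) |
| Hard constraints, or constraints tight in every task | polynomial |
| One soft constraint, unique unconstrained optimum | polynomial |
| One soft constraint, ties allowed | $d^{\tilde\Theta(1/\sqrt\varepsilon)}$ |
| Two to $\mathrm{poly}(1/\varepsilon)$ soft constraints, even with unique optima | $d^{\tilde\Theta(1/\sqrt\varepsilon)}$ |

For unrestricted solvers, the lower bounds in the last two rows use Assumption 5.3(ii).

## 2 Related Work

**Transferability in Constraint Inference.** Schlaginhaufen & Kamgarpour (2023) studied identifiability in constrained inverse RL, and Yue et al. (2024) bounded the samples needed to estimate feasible costs. Kim et al. (2023) proved a multi-task guarantee for the *signed* excess cost averaged over tasks, which permits violations in many of them. Lindner et al. (2024) ensure safety by staying in the convex hull of the demonstrations. Their sample bound grows with the number of vertices of the safe set, which can be exponential in $d$. Jabbari et al. (2016) predict solutions of linear programs with unknown constraints at a cost that grows with the number of edges. To our knowledge, no earlier work gives a subexponential algorithm or a computational lower bound for task-wise safe transfer in tabular constrained MDPs.

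**Forecasting and Learning Polyhedra.** Our solver uses defensive forecasting (Vovk et al., 2005). Lemma 4.2 adapts the kernel calibration argument of Farina & Perdomo (2026) to changing feasible sets. Our use of Chebyshev polynomials follows Klivans & Servedio (2008) and Kanade & Thaler (2014), whose learners receive both positive and negative examples. Our lower bounds borrow the squared-distance encoding and the hard functions used for intersections of halfspaces (Klivans & Sherstov, 2009; Daniely & Vardi, 2021; Tiegel, 2024; Patel & Vempala, 2026). Those superpolynomial bounds need a growing number of halfspaces. In constraint inference we obtain hardness with one.

## 3 Preliminaries and Problem Formulation

**Notation.** There are $d\ge2$ state–action pairs, and action sets may depend on the state. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $(s)_+=\max\{s,0\}$. Throughout, $0<\varepsilon\le1/2$. Upper bounds count arithmetic operations and treat a convex program in $\mathbb R^d$ as solved exactly at polynomial cost.

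**Tasks and Constraints.** A task $\tau=(r,P,\mu_0)$ consists of a reward $r\in[0,1]^d$, dynamics and an initial distribution, all given to the solver. For a fixed discount $\gamma$, let $\mathcal Q_\tau$ be its polytope of normalized occupancy measures. Each $x\in\mathcal Q_\tau$ is a probability vector realized by a stationary policy (Altman, 1999).

All tasks share $m$ unknown constraints $c_i\cdot x\le b_i$, with $c_i\in[0,1]^d$ and $b_i\in[0,1]$. A constraint is *hard* if $b_i=0$ and *soft* otherwise. Put
$$\theta_i=c_i-b_i\mathbf 1\in[-1,1]^d,\qquad \mathrm{Viol}(x)=\max_i(\theta_i\cdot x)_+ .$$
The expert's occupancy measure $y_\tau$ maximizes $r\cdot x$ over $\mathcal Q_\tau$ subject to $\mathrm{Viol}(x)=0$. A *demonstration* is a state–action pair drawn from $y_\tau$, obtained by stopping an expert trajectory at a geometric time. We write it as a basis vector $\hat y$, so $\mathbb E\hat y=y_\tau$. Costs are never observed.

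**Definition 3.1.** (*$\varepsilon$-safe transfer*). A solver draws source tasks, with demonstrations, from an unknown distribution $\mathcal D$. It then receives a target $\tau\sim\mathcal D$ without demonstrations and outputs $x\in\mathcal Q_\tau$. It achieves $\varepsilon$-safe transfer if, over all randomness,
$$\Pr[\mathrm{Viol}(x)>\varepsilon]\le\varepsilon,\qquad \mathbb E[r\cdot(y_\tau-x)]\le\varepsilon. \tag{1}$$
In the *sequential* version, tasks $\tau_1,\dots,\tau_T$ are chosen arbitrarily and adaptively. The solver acts in each task before seeing its demonstrations, and (1) must hold at a uniformly random index $t$.

A sequential solver also solves the distributional version: pick $t$ at random, feed it $t-1$ source tasks, and then the target. Our upper bounds are sequential and our lower bounds are distributional.

Suppose each task has a policy with slack $\rho$ in every constraint. Mixing $x$ with that policy gives $r\cdot(x-y_\tau)\le\mathrm{Viol}(x)/\rho$. Then (1) also gives $\mathbb E(r\cdot(y_\tau-x))_+\le\varepsilon+2\varepsilon/\rho$, so the reward guarantee involves no cancellation either.

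**Inverse Reward Correction (IRC).** Suppose instead that the expert maximizes $r+\Delta r^*$ for a fixed $\Delta r^*\in[-1,1]^d$. If $x_t$ maximizes $r_t+\Delta r_t$, then
$$0\le(r_t+\Delta r^*)\cdot(y_t-x_t)\le(\Delta r^*-\Delta r_t)\cdot(y_t-x_t).$$
Online gradient descent on $\Delta r_t$ makes the expected average of the right side $O(\sqrt{d/T})$ (Bärmann et al., 2017). Reward inference therefore transfers in polynomial time.

## 4 Cross-Environment Safety: Lifting the Reward Correction

In this section we construct the solver and state its guarantee. All proofs are in Appendix A.

### 4.1 The Lifted Solver

**Definition 4.1.** (*Lifted Reward Correction (LRC) of order $q$*). Let $M=32(d+1)T^2$. Maintain a tensor $Z\in(\mathbb R^d)^{\otimes q}$ and a scalar $\lambda$, both initially zero. In task $t$:

1. Form the corrected reward $R(x)=\lambda r_t-Z[x,\dots,x,\cdot]\in\mathbb R^d$.
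2. From a starting point $x_{t,1}\in\mathcal Q_{\tau_t}$ determined by the task, iterate
$$x_{t,j+1}=\mathrm{Proj}_{\mathcal Q_{\tau_t}}\big(x_{t,j}+\tfrac4M R(x_{t,j})\big).$$
Output $x_t=\frac1M\sum_{j\le M}x_{t,j}$.
3. Receive one demonstration $\hat y_t$ and update
$$Z\leftarrow Z+\frac1M\sum_{j\le M}x_{t,j}^{\otimes(q-1)}\otimes(x_{t,j}-\hat y_t),\qquad \lambda\leftarrow\lambda+r_t\cdot(\hat y_t-x_t).$$

At order one, the correction $-Z$ is the accumulated difference between expert and learner occupancies, as in classical reward inference. At higher orders it depends on the occupancy measure being evaluated.

**Lemma 4.2.** (*Polynomial tests*). *Let $\theta\in[-1,1]^d$. Let $\varphi$ be a polynomial of degree at most $q-1$, and let $|\varphi|$ be the sum of the absolute values of its coefficients. For uniformly random $t$ and $j$,*
$$\mathbb E\big[\varphi(\theta\cdot x_{t,j})\,\theta\cdot(x_{t,j}-y_t)\big]\le3|\varphi|\sqrt{d^q/T},\qquad \mathbb E[r_t\cdot(y_t-x_t)]\le3/\sqrt T.$$

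### 4.2 Safety Guarantees of the Lifted Solver

Taking $\varphi(s)=1$ and $\varphi(s)=s$, and applying Jensen's inequality, gives two easy cases.

**Corollary 4.3.** *For a hard constraint, order one gives $\mathbb E(\theta\cdot x_t)_+\le3\sqrt{d/T}$. For a constraint with $\theta\cdot y_t=0$ in every task, order two gives $\mathbb E(\theta\cdot x_t)^2\le3d/\sqrt T$.*

A general soft constraint is slack in some tasks, and that slack can hide violations in others. We therefore need a nonnegative $\varphi$ that is bounded on $[-1,0]$ and large beyond $\varepsilon$.

**Theorem 4.4.** (*Safe transfer by LRC*). *Let*
$$p=\Big\lceil\frac{\log_2(4m/\varepsilon)}{\sqrt{2\varepsilon}}\Big\rceil,\qquad q=2p+1,\qquad T\ge(36d)^q.$$
*LRC of order $q$ achieves sequential $\varepsilon$-safe transfer for any $m$ constraints. The experts need only be safe, not optimal. For $T=(36d)^q$, the total time is $d^{O(\log(m/\varepsilon)/\sqrt\varepsilon)}$.*

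**Discussion.** The solver never selects a cost function. One run carries the guarantee for every set of $m$ constraints that the experts obey. For fixed $\varepsilon$ and $m$, it runs in polynomial time.

## 5 Computational Efficiency: The Limits of Every Solver

In this section we show that the exponent in Theorem 4.4 is optimal up to its logarithm.

### 5.1 Three Families of Hard Instances

Fix integers $k\ge2$ and $n,W\ge1$. Put $N=k^2+1$ and $V=\{0,\dots,kW\}^2$. Take secret maps $w_1,\dots,w_k:[n]\to\{0,\dots,W\}^2$ and a public nonconstant function $h:V\to\{0,1\}$. For $z\in[n]^k$ define
$$\sigma(z)=\sum_iw_i(z_i),\qquad f(z)=h(\sigma(z)).$$

The environment starts uniformly in one of $N$ absorbing states. Each *pair state* $(i,j)\in[k]^2$ has actions $(a,a')\in[n]^2$ and an idle action. The *decision state* $\circ$ has actions $\ell\in\{0,1\}$. Task $z$ pays reward 1 for action $(z_i,z_j)$ in state $(i,j)$, and 0 otherwise. For $v\in V$ define
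$$\theta_v\big((i,j),(a,a')\big)=-\frac{\langle w_i(a)-v/k,\;w_j(a')-v/k\rangle}{4W^2},\qquad \theta_v(\circ,\ell)=\frac{\mathbb 1(\ell\ne h(v))}{4W^2},$$
with $\theta_v=-1/2$ on idle actions. All entries lie in $[-1/2,1/2]$, so $\theta_v$ is a soft constraint with threshold $1/2$. The expert takes the rewarded action in every pair state and action $f(z)$ at $\circ$.

- **Family A (one constraint).** The only constraint is $\theta_v$, for an unknown $v$.
- **Family B (unique optima, many constraints).** All the $\theta_v$ are imposed. Action 1 at $\circ$ earns reward $\kappa=1/(8W^2)$.
- **Family C (unique optima, two constraints).** One $\theta_v$ is imposed. A second constraint, acting through two rarely visited states, breaks the tie at $\circ$. Appendix A.2 gives the construction.

**Lemma 5.1.** (*Safe transfer predicts $f$*). *The stated expert is optimal in all three families. In B and C, the optimal occupancy measure is unique both with and without the constraints.*

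*Let $\varepsilon\le1/(80W^2N)$, and fix the secret maps and a distribution of $z$. Suppose a solver achieves $\varepsilon$-safe transfer on one family (for every $v$, in A and C). Then its policy chooses $f(z)$ at $\circ$ with probability at least $3/4$.*

In Family A, the same demonstrations are optimal under each of the constraints $\theta_v$. The solver cannot tell which one is real, so it must respect them all. Together they force it to compute $f$.

Families A and B have fixed deterministic dynamics, any discount, and a policy with slack $1/4$. For $W=1$, Family B has no near-ties: every safe $x$ satisfies $r\cdot(y-x)\ge\|x-y\|_1/20$.

### 5.2 Lower Bounds

A *statistical query* (SQ) solver (Kearns, 1998) accesses source tasks through the means of functions $G(\tau,y_\tau)\in[-1,1]$. Each mean is returned within an additive tolerance. Queries may use the expert's exact occupancy measure. LRC can be run with $d^{O(q)}$ queries of tolerance $d^{-O(q)}$ (Appendix A.1).

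**Theorem 5.2.** (*Unconditional lower bound*). *There are constants $c,C>0$ such that the following holds for $\varepsilon\le1/400$ and $d\ge C/\varepsilon^2$. An SQ solver with tolerance at least $d^{-c/\sqrt\varepsilon}$ that achieves $\varepsilon$-safe transfer on Family A, or on Family B, makes at least $\exp(d^c)$ queries.*

For unrestricted solvers we use either of two assumptions.

**Assumption 5.3.**

(i) (*Learning With Errors; Regev, 2009*). There are a modulus $8\le n\le\mathrm{poly}(k)$ and a noise law, with $\Pr[|e|\ge n/8]$ negligible in $k$, for which the following holds. For a uniform secret $\beta\in\mathbb Z_n^{k-1}$, samples $(a,\langle a,\beta\rangle+e)$ with uniform $a$ cannot be distinguished from uniform samples in polynomial time.

(ii) (*Local generators; conjecture of Applebaum & Lovett, 2016, as stated by Daniely & Vardi, 2021*). Fix any integer $\alpha\ge2$ and let $k=42\alpha$. Draw $\beta\in\{0,1\}^n$ uniformly. Label a random tuple $z$ of $k$ distinct indices by
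$$\beta_{z_1}\oplus\dots\oplus\beta_{z_{5\alpha}}\oplus\mathrm{MAJ}(\beta_{z_{5\alpha+1}},\dots,\beta_{z_k}).$$
No $\mathrm{poly}(n)$-time algorithm distinguishes $n^\alpha$ such examples from randomly labeled ones with constant advantage.

**Theorem 5.4.** (*Lower bounds for all solvers*). *The following hold for each of Families A, B and C.*

*(i) Under Assumption 5.3(i), no solver achieves $\varepsilon$-safe transfer in time polynomial in the task size and $1/\varepsilon$.*

*(ii) Under Assumption 5.3(ii), there is $c>0$ such that, for every sufficiently small fixed $\varepsilon$, no polynomial-time solver achieves $\varepsilon$-safe transfer from $d^{c/\sqrt\varepsilon}$ source tasks. In particular, none does so in time $d^{c/\sqrt\varepsilon}$.*

Richer reward features do not help, even if computing them is free.

**Proposition 5.5.** (*No small reward embedding*). *Let $\varepsilon\le1/400$. For infinitely many $d$ there is a set of tasks with the following property. Let $\Phi(\tau,s,a)\in\mathbb R^D$ be any feature map. Suppose that, for every set of at most $1/\varepsilon$ constraints whose optima are unique, some $\omega$ makes the expert the unique optimum of $r+\omega\cdot\Phi$ in every task. Then $D\ge d^{\Omega(1/\sqrt\varepsilon)}$.*

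**Discussion.** The secrets have polynomially many bits, so exhaustive search would learn $f$ from polynomially many tasks. The obstacle is therefore computational. Since reward inference is efficient, Theorem 5.4 rules out every polynomial-time reduction of safe transfer to it.

A constant tolerance on *cumulative* cost and reward corresponds to $\varepsilon=\Theta(1-\gamma)$. At that accuracy, the time is $d^{\tilde\Theta(1/\sqrt{1-\gamma})}$, so the horizon appears in the exponent.

## 6 A Tractable Case: One Constraint Without Ties

Family A has ties and Family C has a second constraint. When both are absent, the problem is easy.

**Theorem 6.1.** (*One constraint*). *Let $m=1$. Suppose the expert maximizes, over safe occupancy measures, a known concave function $F_\tau$ that has a unique maximizer on $\mathcal Q_\tau$. There is a sequential solver, using $\mathrm{poly}(d,1/\varepsilon)$ tasks, demonstrations and time, such that*
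$$\Pr\big[\mathrm{Viol}(x_t)\le\varepsilon\ \text{ and }\ F_{\tau_t}(x_t)\ge F_{\tau_t}(y_t)\big]\ge1-\varepsilon.$$

For $F_\tau(x)=r\cdot x$ this gives $\varepsilon$-safe transfer, with no dependence on reward gaps. The theorem also covers entropy-regularized experts. The solver learns separately whether the constraint binds and where its boundary lies.

## 7 Conclusion

**Summary.** Constraints can be transferred through reward corrections under arbitrary changes of rewards and dynamics, provided the corrections have degree about $1/\sqrt\varepsilon$. The resulting exponent is optimal up to a logarithm among SQ solvers, and conditionally among all solvers. With unique optimal policies, tractability ends between one constraint and two.

**Limitations and Future Work.** First, a factor $\log(m/\varepsilon)$ separates the two exponents. Second, the reward gaps in Family C are exponentially small, and a fixed number $m\ge2$ of constraints with large gaps remains open. Third, the exponent for Families A and C relies on the tail condition in (1). If only $\mathbb E\,\mathrm{Viol}\le\varepsilon$ is required, Markov's inequality preserves superpolynomial hardness for them, but we obtain the sharp exponent only for Family B. Finally, we assume that the dynamics of each task are given.

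## References

- Altman. *Constrained Markov Decision Processes*. 1999.
- Anonymous. Understanding constraint inference in safety-critical inverse reinforcement learning. Manuscript, 2025.
- Applebaum and Lovett. Algebraic attacks against random local functions and their countermeasures. *STOC*, 2016.
- Bärmann, Pokutta, and Schneider. Emulating the expert: Inverse optimization through online learning. *ICML*, 2017.
- Daniely and Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021.
- Farina and Perdomo. Defensive generation. arXiv:2602.21390, 2026.
- Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.
- Hugessen, Wiltzer, and Berseth. Simplifying constraint inference with inverse reinforcement learning. *RL Safety Workshop at RLC*, 2024.
- Jabbari, Rogers, Roth, and Wu. Learning from rational behavior: Predicting solutions to unknown linear programs. *NeurIPS*, 2016.
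- Kanade and Thaler. Distribution-independent reliable learning. *COLT*, 2014.
- Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.
- Kim, Swamy, Liu, Zhao, Choudhury, and Wu. Learning shared safety constraints from multi-task demonstrations. *NeurIPS*, 2023.
- Klivans and Servedio. Learning intersections of halfspaces with a margin. *JCSS*, 2008.
- Klivans and Sherstov. Cryptographic hardness for learning intersections of halfspaces. *JCSS*, 2009.
- Lindner, Chen, Tschiatschek, Hofmann, and Krause. Learning safety constraints from demonstrations with unknown rewards. *AISTATS*, 2024.
- Malik, Anwar, Aghasi, and Ahmed. Inverse constrained reinforcement learning. *ICML*, 2021.
- O'Donnell. *Analysis of Boolean Functions*. 2014.
- Patel and Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614, 2026.
- Regev. On lattices, learning with errors, random linear codes, and cryptography. *JACM*, 2009.
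- Schlaginhaufen and Kamgarpour. Identifiability and generalizability in constrained inverse reinforcement learning. *ICML*, 2023.
- Scobee and Sastry. Maximum likelihood constraint inference for inverse reinforcement learning. *ICLR*, 2020.
- Tiegel. Improved hardness results for learning intersections of halfspaces. *COLT*, 2024.
- Vovk, Takemura, and Shafer. Defensive forecasting. *AISTATS*, 2005.
- Yue, Li, and Liu. Provably efficient exploration in inverse constrained reinforcement learning. arXiv:2409.15963, 2024.
- Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Constructions and Proofs

### A.1 Theoretical Results of the Lifted Solver

*Proof of Lemma 4.2.* Let $U_t=(Z,\lambda)$ after task $t$, and define
$$\Psi_t(y)=\frac1M\sum_j\Big(x_{t,j}^{\otimes(q-1)}\otimes(x_{t,j}-y),\ \ r_t\cdot(y-x_{t,j})\Big).$$
Then $U_t=U_{t-1}+\Psi_t(\hat y_t)$. The map $\Psi_t$ is affine, and $\|\Psi_t(y)\|^2\le3$ for every probability vector $y$. Hence $\|U_t\|\le2T$, and
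$$\|R(x)\|\le|\lambda|\sqrt d+\|Z\|\le L:=2T\sqrt{d+1}.$$

Note that $M=8L^2$ and that $\mathcal Q_{\tau_t}$ has squared diameter at most 2. The regret bound for projected gradient steps of size $\eta=4/M$ (Zinkevich, 2003) holds for any vectors of norm at most $L$. It gives, for every $y\in\mathcal Q_{\tau_t}$,
$$\langle U_{t-1},\Psi_t(y)\rangle=\frac1M\sum_jR(x_{t,j})\cdot(y-x_{t,j})\le\frac1{\eta M}+\frac{\eta L^2}2=\frac12. \tag{2}$$

Given the past, $\tau_t$ and $y_t$, the increment $\Psi_t(\hat y_t)$ has mean $\Psi_t(y_t)$. Thus $\mathbb E\|U_t\|^2\le\mathbb E\|U_{t-1}\|^2+1+3$, and therefore
$$\Big\|\sum_t\mathbb E\,\Psi_t(y_t)\Big\|=\|\mathbb EU_T\|\le2\sqrt T\le3\sqrt T. \tag{3}$$
The last coordinate of (3) gives the reward bound.

For $\varphi(s)=\sum_la_ls^l$, set
$$\Theta=\sum_la_l\,\theta^{\otimes l}\otimes\mathbf 1^{\otimes(q-1-l)}\otimes\theta .$$
Then $\|\Theta\|\le|\varphi|d^{q/2}$. Since $\mathbf 1\cdot x=1$, we have $\langle\Theta,x^{\otimes(q-1)}\otimes(x-y)\rangle=\varphi(\theta\cdot x)\,\theta\cdot(x-y)$. Cauchy–Schwarz and (3) finish the proof. ∎

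*Proof of Theorem 4.4.* Let $C_p$ be the Chebyshev polynomial of degree $p$, and take $\varphi(s)=C_p(1+2s)^2$. It has three properties.

1. It is nonnegative everywhere and at most 1 on $[-1,0]$.
2. Its roots are all negative, so its coefficients are nonnegative. Hence $|\varphi|=C_p(3)^2\le6^{2p}$.
3. For $s\ge\varepsilon/2$ we have $\varphi(s)\ge\Lambda:=4m^2/\varepsilon^2$, because
$$C_p(1+2s)\ge\tfrac12(1+\sqrt{2\varepsilon})^p\ge\tfrac12\,2^{p\sqrt{2\varepsilon}}\ge2m/\varepsilon .$$

Properties 1 and 3 give $s\varphi(s)\ge\Lambda(s-\varepsilon/2)_+-1$ on $[-1,1]$.

Fix a constraint $\theta$ and put $s=\theta\cdot x_{t,j}$. Since $\varphi\ge0$ and $\theta\cdot y_t\le0$, Lemma 4.2 gives $\mathbb E[s\varphi(s)]\le3\cdot6^{2p}/6^q\le1$. By Jensen's inequality over $j$,
$$\mathbb E(\theta\cdot x_t-\varepsilon/2)_+\le2/\Lambda .$$
Markov's inequality yields $\Pr[\theta\cdot x_t>\varepsilon]\le4/(\varepsilon\Lambda)\le\varepsilon/m$. A union bound over the constraints proves safety.

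The expected reward gap is at most $3/6^q\le\varepsilon$. The solver makes $TM$ projections and tensor operations, each costing $d^{O(q)}$. ∎

**SQ implementation.** For tasks drawn from $\mathcal D$, replace each increment by an estimate of $\mathbb E_\tau\Psi_t(y_\tau)$ with Euclidean error at most $T^{-2}$. This takes $d^q+1$ queries of tolerance $T^{-2}(d^q+1)^{-1/2}$. The increments have norm at most 2, so (2) still holds and $\|U_t\|^2$ grows by at most $1+4/T+4\le6$ per step. The sum of the exact means therefore has norm at most $\sqrt{6T}+1/T\le3\sqrt T$. This is the only consequence of (3) used above. The target is handled with $U_{t-1}$ for a uniformly random $t$.

### A.2 Theoretical Results of the Hard Instances

**Construction of Family C.** Start from Family A. Take $\gamma=1/2$ and $\delta=\min\{\varepsilon,2^{-d}\}$. Add two absorbing states $s_0,s_1$. Action $\ell$ at $\circ$ now moves to $s_\ell$ with probability $\delta/(1-\delta)$, and otherwise stays at $\circ$. Under a stationary policy $\pi$, state $\circ$ has occupancy $(1-\delta)/N$ and $s_\ell$ has occupancy $\delta\pi(\ell\mid\circ)/N$.

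The actions at $s_\ell$ are the $u\in V$ with $h(u)=\ell$. The map
$$\psi(u)=\frac{u_1+(kW+1)u_2}{(kW+1)^2}\in[0,1)$$
is linear and is injective on $V$. Action $u$ earns reward $g(\psi(u))$, where $g(t)=t-t^2/2$. Extend $\theta_v$ by zero to the new states. The second constraint has entries
$$\theta'(s_\ell,u)=\psi(u)/2,\qquad \theta'\big((i,i),(a,a')\big)=-\delta\,\psi(w_i(a))/2,$$
and is zero elsewhere. At $s_{f(z)}$ the expert plays $\sigma(z)$.

*Proof of Lemma 5.1.* Set $\kappa=0$ outside B and $\delta=0$ outside C. Fix a task $z$ and a stationary policy $\pi$ with occupancy measure $x$. Define
$$\nu=\sum_{i,j}\big(1-\pi((z_i,z_j)\mid(i,j))\big),\qquad \eta_v=\pi(1-h(v)\mid\circ),\qquad \eta=\eta_{\sigma(z)}.$$
Thus $\nu$ is the total deviation in the pair states, and $\eta$ is the probability of not choosing $f(z)$.

Over the rewarded actions, the inner products in $\theta_v$ sum to $\|\sigma(z)-v\|^2$. A deviation changes an entry of $\theta_v$ by at most 1. Hence
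$$\Big|N\theta_v\cdot x-\frac{(1-\delta)\eta_v-\|\sigma(z)-v\|^2}{4W^2}\Big|\le\nu. \tag{4}$$
Comparing rewards with the stated expert $y$ gives
$$N\,r\cdot(y-x)\ge\nu-\kappa\eta-\delta. \tag{5}$$

The expert has $\nu=0$ and $\eta_v\le\mathbb 1(v\ne\sigma(z))\le\|\sigma(z)-v\|^2$. By (4), it satisfies every $\theta_v$. A policy that idles in all pair states has $N\theta_v\cdot x\le-k^2/2+1/4\le-N/4$, which is the claimed slack.

*Optimality in A.* This follows directly from (5).

*Optimality in B.* For safe $x$, (4) with $v=\sigma(z)$ gives $\eta\le4W^2\nu$. Then (5) gives $Nr\cdot(y-x)\ge\nu/2$. Since $\|x-y\|_1=2(\nu+\eta)/N$, we obtain
$$r\cdot(y-x)\ge\frac{\|x-y\|_1}{4+16W^2}.$$
So $y$ is the unique optimum. Without constraints, every state has a unique best action.

*Optimality in C.* Let $t^*=\psi(\sigma(z))$. Let $X=\psi(u)$ for the action $u$ played in the new states, conditional on being in one of them. Linearity of $\psi$ gives $\theta'\cdot y=0$ and
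$$2N\theta'\cdot x\ge\delta(\mathbb EX-t^*-\nu).$$
So every safe $x$ has $\mathbb EX\le t^*+\nu$. Since $g(X)=g(t^*)+(1-t^*)(X-t^*)-(X-t^*)^2/2$, it follows that
$$Nr\cdot x=k^2-\nu+\delta\,\mathbb Eg(X)\le Nr\cdot y-(1-\delta)\nu-\tfrac\delta2\,\mathbb E(X-t^*)^2 .$$
An optimum must therefore have $\nu=0$ and play $u=\sigma(z)$ almost surely. That action exists only at $s_{f(z)}$, so $x=y$. Without constraints, $g\circ\psi$ has the unique maximizer $(kW,kW)$, so the optimum is again unique.

*Prediction.* In A and C, the solver's input has the same law for every $v$. So in all three families, $\Pr[\theta_v\cdot x>\varepsilon]\le\varepsilon$ for every $v$. Since $|V|\le2W^2N$, a union bound gives
$$\Pr[\theta_{\sigma(z)}\cdot x>\varepsilon]\le|V|\varepsilon\le1/40 .$$
Outside this event, (4) gives $(1-\delta)\eta\le4W^2(N\varepsilon+\nu)$. By (5) and (1), $\mathbb E\nu\le N\varepsilon+\kappa\,\mathbb E\eta+\delta$. Combining these bounds,
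$$(1-\delta-4W^2\kappa)\,\mathbb E\eta\le\tfrac1{40}+8W^2N\varepsilon+4W^2\delta\le\tfrac18+4W^2\delta .$$
In A and B we have $\delta=0$ and $4W^2\kappa\le1/2$. In C we have $\kappa=0$ and $4W^2\delta\le1/100$. In each case $\mathbb E\eta\le1/4$. ∎

In Family B, (4) also gives $\eta\le4W^2(N\,\mathrm{Viol}(x)+\nu)$. The conclusion there needs only $\mathbb E\,\mathrm{Viol}(x)\le\varepsilon$ in place of the tail condition.

### A.3 Theoretical Results of the Lower Bounds

*Proof of Theorem 5.2.* Let $W=1$, and let $k$ be the largest integer with $80(k^2+1)\le1/\varepsilon$. Then $k\ge2$ and $k=\Theta(1/\sqrt\varepsilon)$. Let $n$ be the largest integer with $k^2(n^2+1)+2\le d$, and pad the environment with unreachable states. For large $C$ we have $n\ge\max\{k,30\}$ and $d\le n^5$.

Take $z$ uniform and $h(v)=v_1\bmod2$. Draw each $w_i(a)$ independently and uniformly from $\{(0,0),(1,0)\}$. Then $(-1)^{f(z)}=\prod_i\chi_{i,z_i}$ for independent uniform signs $\chi_{i,a}$.

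In A and B, the task and expert are determined by $(z,f(z))$. Every query therefore has the form $G_0(z)+G_1(z)(-1)^{f(z)}$ with $|G_1|\le1$. Its mean differs from $\mathbb EG_0$ by
$$Y(\chi)=n^{-k}\sum_zG_1(z)\prod_i\chi_{i,z_i}.$$
The monomials are orthonormal, so $\|Y\|_2\le n^{-k/2}$.

A polynomial $Y$ of degree at most $k$ in uniform signs satisfies
$$\Pr\big[|Y|>t\|Y\|_2\big]\le\exp\big(-\tfrac k{2\mathrm e}t^{2/k}\big)\qquad\text{for }t\ge(2\mathrm e)^{k/2}$$
(O'Donnell, 2014, Theorem 9.23). Taking $t=n^{k/4}$ gives $\Pr[|Y|>n^{-k/4}]\le\exp(-k\sqrt n/6)$.

Suppose the tolerance is at least $n^{-k/4}$ and the solver makes at most $\frac15\exp(k\sqrt n/6)$ queries. Let the oracle answer $\mathbb EG_0$ whenever that answer is valid, and the true mean otherwise. Compare this with the run in which every answer is $\mathbb EG_0$, stopped at the same query budget.

The second run is independent of the secret, so it predicts $f(z)$ with probability $1/2$. By a union bound over its queries, the two runs differ with probability at most $1/5$. The solver thus predicts correctly with probability at most $7/10$ on average over secrets, contradicting Lemma 5.1. Finally, $n^{-k/4}\le d^{-k/20}$ and $\sqrt n\ge d^{1/10}$, which gives the stated form. ∎

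*Proof of Theorem 5.4.* Tasks depend only on $z$ and public data. In A and B, demonstrations can be generated exactly from $(z,f(z))$. In C, the same generator is within total variation $\delta\le2^{-d}$ per demonstration. By Lemma 5.1, a polynomial-time solver therefore yields a predictor of $f$ with accuracy at least $3/4-o(1)$, using one labeled example per source task.

To obtain a distinguisher, run this predictor within its time bound, guess at random if it fails to answer, and test it on one further example. If the labels are independent fair bits, its accuracy is exactly $1/2$. It remains to express each assumption through some $f$.

(i) Identify $[n]$ with $\{0,\dots,n-1\}$. Set $W=n$ and
$$w_i(a)=(-\beta_ia\bmod n,\ 0)\ \ (i<k),\qquad w_k(b)=(b,0),$$
$$h(v)=\mathbb 1\big(n/4\le v_1\bmod n<3n/4\big).$$
From a sample $(a,b)$ and a fresh fair bit $\ell$, form $z=(a,\ b+\ell\lfloor n/2\rfloor\bmod n)$ with label $\ell$.

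For a Learning With Errors sample, $\sigma(z)_1\equiv e+\ell\lfloor n/2\rfloor\pmod n$. Hence $f(z)=\ell$ except with negligible probability. For a uniform sample, $\ell$ is independent of $z$. The task size and $1/\varepsilon=80W^2N$ are polynomial in $k$, so the distinguisher contradicts Assumption 5.3(i).

(ii) Let $\alpha$ be the largest integer with $80((42\alpha)^2+1)\le1/\varepsilon$, so $\alpha=\Theta(1/\sqrt\varepsilon)$. Set $W=1$ and $k=42\alpha$. Put $w_i(a)=(\beta_a,0)$ for $i\le5\alpha$ and $w_i(a)=(0,\beta_a)$ otherwise. Take
$$h(v)=(v_1\bmod2)\oplus\mathbb 1(v_2>37\alpha/2).$$
Then $f$ is the labeling in Assumption 5.3(ii). For large $n$ we have $d\le n^3$. A solver using $d^{\alpha/4}$ source tasks thus gives a distinguisher using at most $n^\alpha$ examples, a contradiction. ∎

*Proof of Proposition 5.5.* Use Family B with $k$, $W$ and $h$ as in the proof of Theorem 5.2. It has $|V|\le1/\varepsilon$ constraints. Let $n\ge\max\{k,30\}$ be a power of two, and identify $[n]$ with a vector space over $\mathbb F_2$. For $\beta\in[n]^k$, take $w_i(a)=(\langle\beta_i,a\rangle\bmod 2,\,0)$. The matrix of signs $(-1)^{f(z)}$, indexed by $(\beta,z)$, is a Hadamard matrix of order $n^k$.

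Let $\omega_\beta$ be the weight vector for secret $\beta$. State $\circ$ is absorbing, so unique optimality means that
$$\kappa+\omega_\beta\cdot\big(\Phi(z,\circ,1)-\Phi(z,\circ,0)\big)$$
is positive when $f(z)=1$ and negative otherwise. These numbers form a matrix of rank at most $D+1$. A real matrix with the sign pattern of a Hadamard matrix of order $H$ has rank at least $\sqrt H$ (Forster, 2002). Hence $D+1\ge n^{k/2}\ge d^{k/10}$. ∎

### A.4 Theoretical Results of the Single-Constraint Solver

*Proof of Theorem 6.1.* Let $u$ be the unconstrained maximizer of $F_\tau$. If $\theta\cdot u\le0$, then $y=u$. If $\theta\cdot u>0$, then $\theta\cdot y=0$, since otherwise a small step from $y$ toward $u$ would be safe and strictly better. Thus
$$y\ne u\quad\Longrightarrow\quad\theta\cdot u>0\ \text{ and }\ \theta\cdot y=0. \tag{6}$$

*The solver.* It combines a perceptron with asymmetric steps and the usual elliptical potential argument. Set
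$$\alpha=\frac\varepsilon{16},\qquad \zeta=\frac{\varepsilon^2}{16d},\qquad T=\Big\lceil\frac{4d}{(\alpha\zeta)^2}\Big\rceil .$$
Start with $w=0$ and $\Sigma=\zeta^2I$, and write $\|x\|_A^2=x^\top Ax$.

In each task, play $u$ if $w\cdot u\le0$. Otherwise maximize $F_\tau$ over $\{x\in\mathcal Q_\tau:\|x\|_{\Sigma^{-1}}\le2\}$, playing $u$ if this set is empty.

Then let $\bar y$ be the mean of $n_0=\lceil4dT/(\varepsilon\zeta^2)\rceil$ independent demonstrations. Call the task *far* if $\|\bar y-u\|_1>\zeta$ and *near* otherwise. Apply each update whose condition holds:

1. If $w\cdot u\le0$ and the task is far, add $\alpha u$ to $w$.
2. If $w\cdot u>0$ and the task is near, subtract $u$ from $w$.
3. If the task is far and $\|\bar y\|_{\Sigma^{-1}}>1$, add $\bar y\bar y^\top$ to $\Sigma$.

*Sampling error.* We have $\mathbb E\|\bar y-y\|_1^2\le d/n_0$. By Markov's inequality and a union bound, with probability at least $1-\varepsilon/4$ every task has $\|\bar y-y\|_1\le\zeta$. Assume this event. By (6), a far task has $\theta\cdot u>0$ and $|\theta\cdot\bar y|\le\zeta$. A near task has $\theta\cdot u\le2\zeta$.

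*Errors about whether the constraint binds.* Let $n_1$ count the tasks with $w\cdot u\le0$ and $\theta\cdot u>\varepsilon$. All of these are far. Let $n_2$ count the applications of update 2. Each update increases $\|w\|^2$ by at most 1, so $\|w\|\le\sqrt T$.

Put $\tilde\theta=\theta-3\zeta\mathbf 1$, which has norm at most $2\sqrt d$. Update 1 changes $\tilde\theta\cdot w$ by $\alpha(\theta\cdot u-3\zeta)$. Update 2 increases it by at least $\zeta$. Therefore
$$2\sqrt{dT}\ge\tilde\theta\cdot w\ge\alpha\varepsilon n_1+\zeta n_2-3\alpha\zeta T .$$
Since $\alpha\varepsilon\ge\zeta$, this gives $n_1+n_2\le4\alpha T=\varepsilon T/4$.

*Errors about the boundary.* Let $J$ count the applications of update 3. Each at least doubles $\det\Sigma$ and adds at most 1 to its trace. Hence $2^j\le1+j/\zeta^2$ for $j=J/d$.

If $j\ge4\log_2(1/\zeta)\ge16$, then $2^{j/2}\ge\zeta^{-2}$ and $2^{j/2}>1+j$, which contradicts this inequality. So
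$$J\le4d\log_2(1/\zeta)\le d/\zeta\le\varepsilon T/4 .$$
Consequently, $\|\theta\|_\Sigma^2\le\zeta^2(d+J)\le2d\zeta=\varepsilon^2/8$ at all times.

*The remaining tasks.* Consider a task not counted by $n_1$, $n_2$ or $J$.

If $w\cdot u\le0$, the solver plays $u$. This has $\theta\cdot u\le\varepsilon$ and $F_\tau(u)\ge F_\tau(y)$.

If $w\cdot u>0$, the task is far and $\|\bar y\|_{\Sigma^{-1}}\le1$. Then $\|y\|_{\Sigma^{-1}}\le1+\|y-\bar y\|/\zeta\le2$. So $y$ is feasible for the solver's program, and its output $x$ has $F_\tau(x)\ge F_\tau(y)$. Moreover, $\theta\cdot x\le2\|\theta\|_\Sigma\le\varepsilon$.

At a uniformly random index, the total failure probability is at most $3\varepsilon/4$. ∎
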